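# Exact sufficient conditions of optimality for multiobjective problems with γ-paraconvex data in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained multiobjective problems in arbitrary Banach spaces, ordered by a nontrivial pointed closed convex cone. For each $\gamma>1$ we characterize the pairs of contingent derivatives which force local Pareto minimality for all $\gamma$-paraconvex data having these derivatives. No compactness is required of the data or of the cones. For $1<\gamma\le2$ we also compute the paraconvexity constant below which minimality is guaranteed and above which it can fail, and we express this constant through Lagrange multipliers.

*Key words and phrases:* contingent derivative, paraconvex multifunction, Pareto minimal point, sufficiency of jets, Lagrange multiplier.

## 1. Introduction

Optimality conditions based on tangent derivatives of multifunctions were developed by Corley [8] and Luc [17]. Amahroq and Taa [2, Theorem 3.1] proved that, for $\gamma$-paraconvex data with $\gamma>1$, a point is locally Pareto minimal if the contingent derivatives admit no nontrivial critical direction. They assume a finite-dimensional decision space, a compactness property of the data, and cones with nonempty interior and compact base. The last assumption forces the image spaces to be finite-dimensional as well.

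Later, Flores-Bazán and Jiménez [11], Amahroq, Daidai and Syam [1], and Oussarhan and Amahroq [19] gave conditions for strict or sharp minimality of set-valued problems. Huang and Ning [13] treated $\gamma$-paraconvex maps by means of prederivatives. Kruger, López, Yang and Zhu [14, Proposition 3.4] bound the Hölder growth rate of a multifunction from above by a graphical derivative, with equality in finite dimensions. For differentiable scalar problems in Banach spaces, Maurer and Zowe [18] use a uniform first order condition. To our knowledge, these works leave open the question of exactly which contingent derivatives guarantee minimality.

Here we answer that question in arbitrary Banach spaces, for any nontrivial pointed closed convex ordering cone $Y^+$ and any closed convex constraint cone $Z^+$. Let $S=DF(\bar x,\bar y)$ and $T=DG(\bar x,\bar z)$ be the derivatives of the objective and of the constraint, with $\bar z\in-Z^+$. Put
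$$\kappa_\gamma=\liminf_{u\to0,\ u\ne0}\frac{\max\{d(0,S(u)+Y^+),\ d(0,\bar z+T(u)+Z^+)\}}{\|u\|^\gamma}.$$
For $1<\gamma\le2$ we prove that $(\bar x,\bar y)$ is locally Pareto minimal for all $\gamma$-paraconvex data with derivatives $S,T$ **if and only if**
$$S(0)\cap(-Y^+)=\{0\}\quad\text{and}\quad\kappa_\gamma=\infty .$$
Thus no weaker condition on the derivatives can be sufficient. If the first condition holds and $\kappa_\gamma$ is finite, then minimality holds for all data with paraconvexity constant $c<\kappa_\gamma$, and it fails for some data whenever $c>\kappa_\gamma$. We make no assertion about minimality when $c=\kappa_\gamma$. We also treat $\gamma>2$ and more general moduli. The theorem of [2] follows as a special case, and the improvement is strict even in finite dimensions (Example 3.1).

The proofs rest on two facts. First, completeness can replace compactness in the approximation of a paraconvex multifunction by its derivative [2, Proposition 2.1], with no loss in the constant. Second, suitably small values prescribed on a null sequence can be interpolated along a subsequence by a smooth map with almost optimal constant. This holds in every Banach space, although Whitney-type extension theorems require smooth bump functions (see [4]).

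Our question is modelled on the sufficiency of jets. See Barone Netto [5] and Lovison and Pecci [16] for extrema and Pareto optima in finite dimensions. Perturbing along a sparse sequence is a known way of proving converses, used by Bochnak and Łojasiewicz [7] and in radius theorems such as [12]. Measuring optimality by the growth of a violation function is an idea of Levitin, Milyutin and Osmolovskii [15].

## 2. Preliminaries

Throughout, $X\neq\{0\}$, $Y$ and $Z$ are real Banach spaces, and $Y\times Z$ carries the maximum norm. We write $B_Y$ for the closed unit ball of $Y$ and $d(y,A)$ for the distance from $y$ to $A$, with $d(y,\emptyset)=\infty$. The graph of a multifunction $F$ is denoted by $\operatorname{gr}(F)$.

**Definition 2.1.** A *modulus* is a nondecreasing function $\omega:[0,\infty[\,\to[0,\infty[$ which vanishes exactly at $0$ and satisfies $\omega(t)/t\to0$ as $t\to0^+$. It is *regular* if $\omega(t)=\int_0^t\eta(s)\,ds$, where $\eta$ is continuous, concave and nondecreasing, and $\eta(0)=0$.

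Given $c\ge0$, a multifunction $F$ from $X$ into $Y$ is *$(\omega,c)$-paraconvex* if
$$\alpha F(x)+(1-\alpha)F(x')\subset F(\alpha x+(1-\alpha)x')+c\min(\alpha,1-\alpha)\,\omega(\|x-x'\|)B_Y\tag{2.1}$$
for all $x,x'\in X$ and $\alpha\in\,]0,1[$.

This notion comes from Rolewicz [20, 21]. The function $t^\gamma$ is a modulus for $\gamma>1$, and it is regular for $1<\gamma\le2$. By [20], as recalled in [2, (2.2)], a multifunction is $\gamma$-paraconvex with $\gamma>1$ exactly when it is $(t^\gamma,c)$-paraconvex for some $c$. The compactly $\gamma$-paraconvex multifunctions of [2] form a subclass: there $cB_Y$ is replaced by a compact convex set containing $0$.

**Definition 2.2.** For $(\bar x,\bar y)\in\operatorname{gr}(F)$, the *contingent derivative* $DF(\bar x,\bar y)$ is defined as follows: $v\in DF(\bar x,\bar y)(u)$ when there are $t_n\to0^+$ and $(u_n,v_n)\to(u,v)$ with $\bar y+t_nv_n\in F(\bar x+t_nu_n)$. Its graph is a closed cone.

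The next result removes the compactness assumptions from [2, Proposition 2.1]. Difference quotients of single-valued cone-paraconvex maps are studied in [6].

**Proposition 2.1.** *Let $F$ be $(\omega,c)$-paraconvex, $(\bar x,\bar y)\in\operatorname{gr}(F)$ and $S=DF(\bar x,\bar y)$. Then:*

(i) *$\operatorname{gr}(S)$ is convex.*

(ii) *$d(y-\bar y,S(x-\bar x))\le c\,\omega(\|x-\bar x\|)$ for all $(x,y)\in\operatorname{gr}(F)$.*

(iii) *If $\omega(t)/t^2\to0$ as $t\to0^+$, then $F(x)-\bar y\subset S(x-\bar x)$ for all $x$.*

*Proof.* We may take $(\bar x,\bar y)=(0,0)$. Apply (2.1) to the points $tu$ and $0$ with $\alpha=s/t$. We find that if $tv\in F(tu)$ and $0<s<t$, there is $\tilde v$ with
$$s\tilde v\in F(su),\qquad\|\tilde v-v\|\le c\,\omega(t\|u\|)/t.\tag{2.2}$$

(i) Let $(u,v),(u',v')\in\operatorname{gr}(S)$, with sequences $(t_n,u_n,v_n)$ and $(t_n',u_n',v_n')$ as in Definition 2.2. By (2.2) we can replace both $t_n$ and $t'_n$ by their minimum, changing $v_n$ and $v_n'$ by null sequences. So assume $t_n=t_n'$. By (2.1), the distance from $t_n(\alpha v_n+(1-\alpha)v_n')$ to $F(t_n(\alpha u_n+(1-\alpha)u_n'))$ is at most $c\,\omega(t_n\|u_n-u_n'\|)=o(t_n)$. Hence $\alpha(u,v)+(1-\alpha)(u',v')\in\operatorname{gr}(S)$.

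(ii) Given $\varepsilon>0$, choose $1=t_0>t_1>\cdots$ tending to $0$ so fast that
$$\sum_{n\ge1}\omega(t_n\|x\|)/t_n\le\varepsilon .$$
Starting from $v_0=y$, (2.2) yields vectors $v_n$ with
$$t_nv_n\in F(t_nx),\qquad\|v_{n+1}-v_n\|\le c\,\omega(t_n\|x\|)/t_n .$$
Since $Y$ is complete, $(v_n)$ has a limit $v$. Then $v\in S(x)$ and $\|v-y\|\le c\,\omega(\|x\|)+c\varepsilon$.

(iii) This is a form of Rolewicz's observation that paraconvexity of order greater than two reduces to convexity. We include a proof.

Let $y\in F(x)$, $N\ge2$ and $\delta=c\,\omega(2\|x\|/N)$. For $0\le j\le N$ pick $y_j^0\in F(jx/N)$, with $y_0^0=0$ and $y^0_N=y$. These sets are nonempty by (2.2). Keep the two endpoints fixed, and for $0<j<N$ use (2.1) to choose $y_j^{k+1}\in F(jx/N)$ within $\delta$ of $(y_{j-1}^k+y_{j+1}^k)/2$. For $M$ large enough we have
$$\|y_j^k-jy/N\|\le\delta j(N-j)+M\cos^k(\pi/N)\sin(\pi j/N)$$
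for $k=0$, and then for all $k$ by induction. Taking $j=1$ and $k\to\infty$ gives $d(y/N,F(x/N))\le N\delta$. By (ii) and homogeneity, $d(y,S(x))\le N(N+1)\delta$. This tends to $0$ as $N\to\infty$, and $S(x)$ is closed. ∎

The converse results depend on the following interpolation lemma.

**Lemma 2.1.** *Let $\omega$ be a regular modulus with derivative $\eta$, let $E$ be a Banach space, and let $0<a<c$. Suppose that $u_n\to0$ in $X$, $u_n\ne0$, and that $w_n\in E$ satisfy $\|w_n\|\le a\,\omega(\|u_n\|)$. Then there is a $C^1$ map $h:X\to E$ such that $h(0)=0$, $h'(0)=0$, $h(u_n)=w_n$ for infinitely many $n$, and*
$$\|h'(x)-h'(x')\|\le c\,\eta(\|x-x'\|),\tag{2.3}$$
$$\|\alpha h(x)+(1-\alpha)h(x')-h(\alpha x+(1-\alpha)x')\|\le c\,\alpha(1-\alpha)\,\omega(\|x-x'\|)\tag{2.4}$$
*for all $x,x'\in X$ and $\alpha\in[0,1]$.*

*Proof.* Extend $\eta$ by $0$ to the negative half-line. Concavity and monotonicity on $[0,\infty[$ give
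$$|\eta(s)-\eta(s')|\le\eta(|s-s'|),\qquad\eta(1)\min(1,\rho)\le\eta(\rho)\quad(s,s'\in\mathbb R,\ \rho\ge0).\tag{2.5}$$
Fix $\delta>0$ with $a(1+\delta)(1+2\delta)\le c$. Fix also a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,\infty[$.

*First step.* We construct indices $n_1<n_2<\cdots$, norm one functionals $\ell_k\in X^*$, numbers $r_k>0$ and $C^1$ functions $b_k:X\to\mathbb R$ such that:

(a) $b_k$ vanishes outside the closed set
$$A_k=\{x:\ \ell_k(x)\ge3r_k,\ \ \ell_j(x)\le2r_j\text{ for all }j<k\};$$

(b) $b_k(u_{n_k})\ge\omega(\|u_{n_k}\|)/(1+\delta)$;

(c) $\|b_k'(x)-b_k'(x')\|\le(1+\delta)\eta(\|x-x'\|)$ for all $x,x'$;

(d) $\sup_x\|b_k'(x)\|\le\varepsilon_k:=\min\{2^{-k},\delta\eta(1),\delta\eta(r_1),\dots,\delta\eta(r_{k-1})\}$.

Suppose this has been done for all indices less than $k$. Put
$$\chi(x)=\prod_{j<k}\theta(\ell_j(x)/r_j),$$
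with $\chi=1$ if $k=1$. The first two derivatives of $\chi$ are bounded. So there is $L\ge1$ such that, for all $x,x'$,
$$\|\chi'(x)\|\le L,\qquad|\chi(x)-\chi(x')|+\|\chi'(x)-\chi'(x')\|\le L\min(1,\|x-x'\|).$$
The number $L$ depends only on the earlier choices. We can therefore take $n_k$, larger than the preceding indices, so that $t=\|u_{n_k}\|$ satisfies
$$t\le\min\{1/2,r_1,\dots,r_{k-1}\},\qquad2L\eta(t)\le\varepsilon_k .$$
Choose $\ell_k$ of norm one with $\ell_k(u_{n_k})=t$, and $r_k\in\,]0,t/3[$ with $\omega(t-3r_k)\ge\omega(t)/(1+\delta)$. Define
$$\psi(s)=\int_{-\infty}^s\eta\big(\min(\tau-3r_k,\,2t-\tau)\big)\,d\tau,\qquad b_k(x)=\psi(\ell_k(x))\chi(x).$$
We have $\psi=0$ on $]-\infty,3r_k]$, $\psi(t)=\omega(t-3r_k)$ and $\chi(u_{n_k})=1$. This gives (a) and (b).

Next, $0\le\psi'\le\eta(t)$ and $0\le\psi\le2t\eta(t)\le\eta(t)$. Together with (2.5), this gives
$$|\psi(s)-\psi(s')|\le\eta(t)\min(1,|s-s'|),\qquad|\psi'(s)-\psi'(s')|\le\eta(|s-s'|).$$
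Since
$$b_k'(x)=\chi(x)\psi'(\ell_k(x))\ell_k+\psi(\ell_k(x))\chi'(x),$$
we get $\|b'_k(x)\|\le2L\eta(t)$, which proves (d). With $\rho=\|x-x'\|$ we also get
$$\begin{aligned}\|b_k'(x)-b_k'(x')\|&\le\eta(\rho)+\eta(t)\big(|\chi(x)-\chi(x')|+\|\chi'(x)-\chi'(x')\|\big)+L\eta(t)\min(1,\rho)\\&\le\eta(\rho)+2L\eta(t)\min(1,\rho)\\&\le(1+\delta)\eta(\rho).\end{aligned}$$
This proves (c).

*Second step.* Put
$$v_k=w_{n_k}/b_k(u_{n_k}),\qquad h=\sum_kb_kv_k .$$
By (b), $\|v_k\|\le a(1+\delta)$. Each $b_k$ vanishes near $0$, so (d) shows that $h$ is well defined and $C^1$, with $h(0)=0$ and $h'(0)=0$.

If $j<k$, $x\in A_j$ and $x'\in A_k$, then
$$\|x-x'\|\ge\ell_j(x-x')\ge r_j.\tag{2.6}$$
In particular the sets $A_k$ are disjoint, and so $h(u_{n_k})=w_{n_k}$.

If $\{x,x'\}$ meets at most one of the sets $A_k$, then (2.3) follows from (c). Otherwise we may assume $x\in A_j$ and $x'\in A_k$ with $j<k$. Then (c), (d) and (2.6) give
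$$\begin{aligned}\|h'(x)-h'(x')\|&\le\|v_j\|\,\|b_j'(x)-b_j'(x')\|+\|v_k\|\,\|b_k'(x')\|\\&\le a(1+\delta)\big((1+\delta)\eta(\|x-x'\|)+\delta\eta(r_j)\big)\\&\le c\,\eta(\|x-x'\|).\end{aligned}$$

Finally, put $x_\alpha=\alpha x+(1-\alpha)x'$ and $v=x-x'$. The vector on the left of (2.4) equals
$$\alpha(1-\alpha)\int_0^1\big[h'(x_\alpha+s(1-\alpha)v)-h'(x_\alpha-s\alpha v)\big]v\,ds .$$
Since $\int_0^1\eta(s\|v\|)\|v\|\,ds=\omega(\|v\|)$, (2.4) follows from (2.3). ∎

We now describe the optimization problem. Let $Y^+\ne\{0\}$ be a pointed closed convex cone in $Y$, and let $Z^+$ be a closed convex cone in $Z$. Their interiors may be empty. For multifunctions $F$ from $X$ into $Y$ and $G$ from $X$ into $Z$, consider
$$(P)\qquad\text{Minimize }F(x)\text{ subject to }G(x)\cap(-Z^+)\ne\emptyset .$$
Unconstrained problems correspond to $Z=\{0\}$ and $G\equiv\{0\}$.

A pair $(\bar x,\bar y)\in\operatorname{gr}(F)$ with $\bar x$ feasible is a *local Pareto minimal point* of $(P)$ if
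$$(F(x)-\bar y)\cap(-Y^+)\subset\{0\}$$
for all feasible $x$ near $\bar x$. When $\operatorname{Int}(Y^+)\neq\emptyset$, it is a *weak* local Pareto minimal point if $F(x)-\bar y$ misses $-\operatorname{Int}(Y^+)$ for all such $x$.

## 3. Optimality conditions

Fix $\bar x\in X$, $\bar y\in Y$ and $\bar z\in-Z^+$. Fix also multifunctions $S$ from $X$ into $Y$ and $T$ from $X$ into $Z$ whose graphs are closed convex cones. By Proposition 2.1(i), the derivatives of paraconvex data are always of this kind.

**Definition 3.1.** We denote by $\mathcal D(\omega,c)$ the class of pairs $(F,G)$ of $(\omega,c)$-paraconvex multifunctions such that
$$\bar y\in F(\bar x),\quad\bar z\in G(\bar x),\quad DF(\bar x,\bar y)=S,\quad DG(\bar x,\bar z)=T.$$
We call $(F,G)$ *optimal* if $(\bar x,\bar y)$ is a local Pareto minimal point of the corresponding problem $(P)$.

Every class $\mathcal D(\omega,c)$ contains the *linearized pair*
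$$F_0(x)=\bar y+S(x-\bar x),\qquad G_0(x)=\bar z+T(x-\bar x).$$
Different positive constants for $F$ and $G$ can be made equal by rescaling the norm of $Z$.

Put $C=Y^+\times Z^+$, $H(u)=S(u)\times T(u)$ and
$$\varphi(u)=d\big(0,(0,\bar z)+H(u)+C\big),\qquad\kappa_\omega=\liminf_{u\to0,\ u\ne0}\frac{\varphi(u)}{\omega(\|u\|)}\in[0,\infty].$$
The function $\varphi$ is convex and $\varphi(0)=0$. It depends on the data only through $S$, $T$ and $\bar z$. For $\omega(t)=t^\gamma$, the number $\kappa_\omega$ is the $\kappa_\gamma$ of the introduction. For a pair $(F,G)$ we similarly put
$$\Phi(x)=d\big(0,(F(x)-\bar y)\times G(x)+C\big),\qquad\sigma_\omega(F,G)=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{\Phi(x)}{\omega(\|x-\bar x\|)}.$$
At feasible points, $\Phi(x)=d(\bar y,F(x)+Y^+)$. So a lower bound for $\Phi$ is a growth condition of the kind used to define strict minimality. We shall also use the condition
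$$S(0)\cap(-Y^+)=\{0\}.\tag{3.1}$$

**Theorem 3.1** (Sufficient conditions). *Let $\omega$ be any modulus and $(F,G)\in\mathcal D(\omega,c)$. Then*
$$\Phi(x)\ge\varphi(x-\bar x)-c\,\omega(\|x-\bar x\|)\quad\text{for all }x\in X,\tag{3.2}$$
*and hence $\sigma_\omega(F,G)\ge\kappa_\omega-c$. If (3.1) holds and $c<\kappa_\omega$, then $(\bar x,\bar y)$ is a local Pareto minimal point of $(P)$.*

*Proof.* Let $y\in F(x)$, $z\in G(x)$ and $k\in C$. By Proposition 2.1(ii), the distance from $(y-\bar y,z)+k$ to $(0,\bar z)+H(x-\bar x)+C$ is at most $c\,\omega(\|x-\bar x\|)$. Therefore
$$\varphi(x-\bar x)\le\|(y-\bar y,z)+k\|+c\,\omega(\|x-\bar x\|).$$
Taking the infimum over $y,z,k$ gives (3.2).

If $c<\kappa_\omega$, then $\Phi(x)>0$ for all $x\ne\bar x$ near $\bar x$. When such an $x$ is feasible, it follows that $F(x)-\bar y$ misses $-Y^+$. At $x=\bar x$, Proposition 2.1(ii) and the closedness of $S(0)$ give $F(\bar x)-\bar y\subset S(0)$, and (3.1) applies. ∎

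For regular moduli, neither the threshold nor the growth rate can be improved, whatever the spaces, the cones and the derivatives.

**Theorem 3.2** (Exactness). *Let $\omega$ be a regular modulus, for instance $\omega(t)=t^\gamma$ with $1<\gamma\le2$.*

(i) *If $c>\kappa_\omega$, then some pair in $\mathcal D(\omega,c)$ is not optimal. It can be obtained by adding single-valued $C^1$ maps to $F_0$ and $G_0$. If $\operatorname{Int}(Y^+)\ne\emptyset$, it can be chosen so that even weak local Pareto minimality fails.*

(ii) *For every $c>0$,*
$$\inf\{\sigma_\omega(F,G):(F,G)\in\mathcal D(\omega,c)\}=\max(\kappa_\omega-c,0).$$

(iii) *Let $0<c_0\le\infty$. All pairs in $\bigcup_{c<c_0}\mathcal D(\omega,c)$ are optimal if and only if (3.1) holds and $\kappa_\omega\ge c_0$.*

*Proof.* Let $h=(h_1,h_2):X\to Y\times Z$ be a map given by Lemma 2.1, and set
$$F(x)=F_0(x)+h_1(x-\bar x),\qquad G(x)=G_0(x)+h_2(x-\bar x).\tag{3.3}$$
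The graphs of $F_0$ and $G_0$ are convex, so $F$ and $G$ are $(\omega,c)$-paraconvex by (2.4). Moreover,
$$\bar y+tv\in F(\bar x+tu)\iff v-t^{-1}h_1(tu)\in S(u)\qquad(t>0).$$
Since $h(u)=o(\|u\|)$ and $\operatorname{gr}(S)$ is closed, we obtain $DF(\bar x,\bar y)=S$. Likewise $DG(\bar x,\bar z)=T$. Thus $(F,G)\in\mathcal D(\omega,c)$.

Note also that for each $\lambda>\kappa_\omega$ there are $u_n\to0$ with $u_n\ne0$, $(y_n,z_n)\in H(u_n)$ and $(p_n,q_n)\in C$ such that
$$e_n:=(y_n+p_n,\ \bar z+z_n+q_n)\quad\text{satisfies}\quad\|e_n\|\le\lambda\,\omega(\|u_n\|).\tag{3.4}$$

(i) Choose $\kappa_\omega<\lambda<a<c$ and a unit vector $p\in Y^+$. Take $p$ in $\operatorname{Int}(Y^+)$ if this set is nonempty. Put
$$\varepsilon_n=(a-\lambda)\omega(\|u_n\|),\qquad w_n=-e_n-\varepsilon_n(p,0).$$
Then $\|w_n\|\le a\,\omega(\|u_n\|)$, so Lemma 2.1 applies. For infinitely many $n$, the pair (3.3) satisfies
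$$\bar y-(p_n+\varepsilon_np)\in F(\bar x+u_n),\qquad-q_n\in G(\bar x+u_n).$$
These points $\bar x+u_n$ are feasible. The vector $p_n+\varepsilon_np$ lies in $Y^+$, and it is nonzero because $Y^+$ is pointed. It lies in $\operatorname{Int}(Y^+)$ if $p$ does. This proves (i).

(ii) The inequality $\ge$ follows from Theorem 3.1, which also settles the case $\kappa_\omega=\infty$. Two cases remain.

*First case: $\kappa_\omega<c$.* The pair constructed in (i) has $\Phi(\bar x+u_n)=0$ infinitely often. Hence $\sigma_\omega(F,G)=0$.

*Second case: $c\le\kappa_\omega<\infty$.* Take $0<a<c$ and $\lambda>\kappa_\omega$, and apply Lemma 2.1 to $w_n=-(a/\lambda)e_n$. For infinitely many $n$, the pair (3.3) satisfies
$$\Phi(\bar x+u_n)\le\|e_n+w_n\|\le(\lambda-a)\,\omega(\|u_n\|).$$
So the infimum is at most $\lambda-a$. Now let $a\to c$ and $\lambda\to\kappa_\omega$.

(iii) The conditions are sufficient by Theorem 3.1. Conversely, optimality of $(F_0,G_0)$ implies (3.1), and (i) excludes $\kappa_\omega<c_0$. ∎

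The equivalence stated in the introduction is the case $c_0=\infty$ of (iii). For the remaining exponents the criterion is simpler.

**Theorem 3.3.** *Let $c\ge0$, and let $\omega$ be a modulus with $\omega(t)/t^2\to0$ as $t\to0^+$, for instance $t^\gamma$ with $\gamma>2$. All pairs in $\mathcal D(\omega,c)$ are optimal if and only if*
$$S(u)\cap(-Y^+)\subset\{0\}\quad\text{whenever}\quad(\bar z+T(u))\cap(-Z^+)\ne\emptyset .$$

*Proof.* By Proposition 2.1(iii), every pair in the class satisfies $F(x)\subset F_0(x)$ and $G(x)\subset G_0(x)$ for all $x$. So the condition is sufficient.

If it fails, there are $u$ and $(y,z)\in H(u)$ with $0\ne y\in-Y^+$ and $\bar z+z\in-Z^+$. For $0<t<1$ we have $\bar y+ty\in F_0(\bar x+tu)$ and $\bar z+tz\in G_0(\bar x+tu)\cap(-Z^+)$. Hence $(F_0,G_0)$ is not optimal. ∎

We next compute $\kappa_\gamma$ from multipliers, without any constraint qualification. For $x^*\in X^*$, let $\Lambda(x^*)$ be the set of pairs $(y^*,z^*)\in Y^*\times Z^*$ which are nonnegative on $C$ and satisfy
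$$\|y^*\|+\|z^*\|\le1,\qquad\langle x^*,u\rangle\le\langle y^*,y\rangle+\langle z^*,z\rangle\quad\text{for all }u\in X,\ (y,z)\in H(u).$$
When $S$ and $T$ are bounded linear operators, the last requirement reads $x^*=S^*y^*+T^*z^*$. The least defect in complementary slackness is
$$g(x^*)=\inf\{-\langle z^*,\bar z\rangle:(y^*,z^*)\in\Lambda(x^*)\}\in[0,\infty].$$
The second half of the following proof is the classical duality between growth and smoothness (cf. [3]).

**Theorem 3.4** (Multiplier form). *Let $\gamma>1$, $\gamma'=\gamma/(\gamma-1)$ and*
$$\beta=\limsup_{x^*\to0,\ x^*\ne0}g(x^*)/\|x^*\|^{\gamma'} .$$
*Then $\kappa_\gamma=\gamma^{-1}(\gamma'\beta)^{1-\gamma}$, where the right side is $\infty$ for $\beta=0$ and $0$ for $\beta=\infty$. In particular, for $1<\gamma\le2$, all pairs in $\bigcup_{c\ge0}\mathcal D(t^\gamma,c)$ are optimal if and only if (3.1) holds and $g(x^*)=o(\|x^*\|^{\gamma'})$ as $x^*\to0$.*

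*Proof.* The Fenchel conjugate $\varphi^*$ satisfies
$$-\varphi^*(x^*)=\inf_{(u,e)\in\operatorname{gr}(H),\ k\in C}\ \max_{\|e^*\|\le1}\big(\langle e^*,(0,\bar z)+e+k\rangle-\langle x^*,u\rangle\big).$$
The expression is affine in $(u,e,k)$, which ranges over a convex set. It is affine and weak\* continuous in $e^*=(y^*,z^*)$, which ranges over a weak\* compact convex set. Under these conditions the minimax theorem [10] allows us to exchange the two operations. Since $\operatorname{gr}(H)$ and $C$ are cones, the infimum for fixed $e^*$ is $\langle z^*,\bar z\rangle$ if $e^*\in\Lambda(x^*)$, and $-\infty$ otherwise. Hence $\varphi^*=g$.

For $a>0$ let $f_a(u)=a\|u\|^\gamma/\gamma$, so that $f_a^*(x^*)=a^{1-\gamma'}\|x^*\|^{\gamma'}/\gamma'$. We claim that $\varphi\ge f_a$ near $0$ if and only if $g\le f_a^*$ near $0$.

Suppose $\varphi\ge f_a$ on $rB_X$, and put $b=ar^{\gamma-1}/\gamma$. Convexity and $\varphi(0)=0$ give $\varphi(u)\ge b\|u\|$ for $\|u\|\ge r$. Therefore $\varphi^*(x^*)\le f_a^*(x^*)$ for $\|x^*\|\le b$.

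Conversely, suppose $g\le f_a^*$ near $0$. For small $u$, choose $x^*$ of norm $a\|u\|^{\gamma-1}$ with $\langle x^*,u\rangle=a\|u\|^\gamma$. Then $\varphi(u)\ge\langle x^*,u\rangle-f_a^*(x^*)=f_a(u)$. This proves the claim.

The supremum of the numbers $a$ with the first property is $\gamma\kappa_\gamma$, and for the second property it is $(\gamma'\beta)^{1-\gamma}$ (with $\sup\emptyset=0$). This gives the formula. The last assertion follows from Theorem 3.2(iii). ∎

To compare these results with [2], let $K$ be the contingent cone of $Z^+$ at $-\bar z$. It is the closure of $\bigcup_{t>0}t^{-1}(Z^++\bar z)$. Put
$$\varphi_0(u)=d\big(0,H(u)+Y^+\times K\big),\qquad m=\inf_{\|u\|=1}\varphi_0(u).$$
The sets $t^{-1}(Z^++\bar z)$ increase as $t$ decreases. Consequently,
$$\varphi(tu)/t\downarrow\varphi_0(u)\quad\text{as }t\downarrow0.\tag{3.5}$$
The uniform condition $m>0$ is in the spirit of [18]. It turns out to be the exact condition when the modulus is unknown.

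**Corollary 3.1.** *All pairs in all the classes $\mathcal D(\omega,c)$, with $\omega$ and $c$ arbitrary, are optimal if and only if (3.1) holds and $m>0$. In that case every pair in $\mathcal D(\omega,c)$ satisfies*
$$\Phi(x)\ge m\|x-\bar x\|-c\,\omega(\|x-\bar x\|)\qquad(x\ne\bar x).\tag{3.6}$$

*Proof.* By (3.5), $\varphi(u)\ge m\|u\|$ for $u\neq0$. So sufficiency and (3.6) follow from Theorem 3.1. The linearized pair shows that (3.1) is necessary.

Suppose $m=0$. By (3.5) there are $u_n\to0$ with $t_n=\|u_n\|>0$ and $\varphi(u_n)\le4^{-n}t_n$. Let $\omega$ be the regular modulus with derivative
$$\eta(t)=\sum_n2^{-n}\min(1,t/t_n).$$
Then $\omega(t_n)\ge2^{-n-1}t_n$, so $\kappa_\omega=0$. Theorem 3.2(i) now gives a pair which is not optimal. ∎

Say that a closed convex cone has *property* (W) if every sequence of its unit vectors has a subsequence converging weakly to a nonzero vector. This holds in finite dimensions. By the Eberlein–Šmulian theorem it also holds for cones with a weakly compact base. In a cone with (W), every bounded sequence has a weakly convergent subsequence. It follows that the product of two cones with (W) has (W).

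The next proof uses a recession argument of the kind introduced by Dieudonné [9].

**Corollary 3.2.** *Let $X$ be finite-dimensional, and let $Y^+$ and $K$ have property* (W). *Assume that*

(i) *$H(0)\cap-(Y^+\times K)=\{(0,0)\}$;*

(ii) *$H(u)\cap-(Y^+\times K)=\emptyset$ for all $u\ne0$.*

*Then $m>0$. For any modulus $\omega$ and any $c\ge0$, every pair in $\mathcal D(\omega,c)$ is optimal and satisfies (3.6).*

*Proof.* Since $0\in T(0)$, (i) implies (3.1). Suppose $m=0$. Then there are unit vectors $u_n\to u$, and $e_n\in H(u_n)$, $k_n\in Y^+\times K$ with $e_n+k_n\to0$. Both $\operatorname{gr}(H)$ and $Y^+\times K$ are closed and convex, hence weakly closed.

*First case: $(k_n)$ has a bounded subsequence.* A further subsequence converges weakly to some $k\in Y^+\times K$. Then $-k\in H(u)$, contrary to (ii).

*Second case: $\|k_n\|\to\infty$.* A subsequence of $k_n/\|k_n\|$ converges weakly to some nonzero $k\in Y^+\times K$. Dividing $(u_n,e_n)$ by $\|k_n\|$ gives $-k\in H(0)$, contrary to (i).

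Thus $m>0$, and Corollary 3.1 applies. ∎

**Remark 3.1.** Conditions (i) and (ii) are those of [2, Theorem 3.1]. In that theorem $Y^+\times Z^+$ has a compact base and nonempty interior. Its intersection with the unit ball is then a compact set with interior points, so $Y$ and $Z$ are finite-dimensional. Hence Corollary 3.2 contains that theorem.

Taking $Z=\{0\}$, we also see that [2, Corollaries 3.2 and 3.3] hold without compact paraconvexity or B-tangential compactness. Moreover, $Y^+$ need only have a weakly compact base.

We finish with three examples, in which $Y=\mathbb R$, $Y^+=[0,\infty[$ and $(\bar x,\bar y)=(0,0)$. The first shows that the criterion is strictly weaker than that of [2], even for the spaces and cones considered there.

**Example 3.1.** Let $1<p<2$ and $X=\mathbb R$. Give $Z=\mathbb R^3$ the norm $|z_0|+\|(z_1,z_2)\|_p$, and put
$$Z^+=\{z:z_0\ge\|(z_1,z_2)\|_p\},\quad\bar z=-(1,1,0),\quad S(u)=\{-u\},\quad T(u)=\{(0,0,u)\}.$$
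Since $d(z,Z^+)=\max(\|(z_1,z_2)\|_p-z_0,0)$, we have
$$\varphi(u)=\max\{-u,\ (1+|u|^p)^{1/p}-1\}.$$
The same distance formula gives $(0,0,-1)\in K$, so condition (ii) of Corollary 3.2 fails at $u=1$. Nevertheless $\kappa_\gamma=\infty$ for $\gamma>p$, and then all $\gamma$-paraconvex pairs with these derivatives are optimal. For $\gamma=p$ the threshold constant is $1/p$. For $1<\gamma<p$ it is $0$.

The second example uses an estimate familiar from bang-bang control. Here $X$ is infinite-dimensional, and $Z^+$ has neither interior points nor a weakly compact base.

**Example 3.2.** Let $1<p<2$ and $X=L^1(0,1)$. Let $Z=X\times X$ with the sum norm and its usual positive cone. Put
$$\bar z=(0,-1),\qquad S(u)=\Big\{\int_0^1s^{p-1}u(s)\,ds\Big\},\qquad T(u)=\{(-u,u)\}.$$
Let $u_0=\min(1,\max(u,0))$. Then $\|u-u_0\|=d(0,\bar z+T(u)+Z^+)\le\varphi(u)$. Since $0\le u_0\le1$ and the weight is increasing, $\int_0^1 s^{p-1}u_0\,ds\ge\|u_0\|^p/p$. Hence
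$$2\varphi(u)\ge\|u_0\|^p/p,\qquad\|u_0\|\ge\|u\|-\varphi(u).$$
It follows that $\kappa_p\ge1/(2p)$. So $\kappa_\gamma=\infty$ for $\gamma>p$, and Theorem 3.1 applies. On the other hand $m=0$, because $\varphi(1_{[0,t]})=t^p/p$.

The last example shows that the assumption of nonempty interior cannot simply be deleted from [2, Theorem 3.1] to obtain an infinite-dimensional result.

**Example 3.3.** Let $X=\mathbb R$ and $Z=\mathbb R^3\times\ell^2$, and let $(e_n)$ be the unit vector basis of $\ell^2$. The points
$$s_n=(1,n^{-2},n^{-4},e_n/n)$$
converge to $s_\infty=(1,0,0,0)$. Their closed convex hull is a compact base of a closed convex cone $Z^+$. Put $\bar z=-s_\infty$, $L=\{0\}^3\times\ell^2$ and
$$F(x)=\{-x\},\qquad G(x)=-(1,x,x^2,0)+L .$$
Both multifunctions are compactly $2$-paraconvex. Their derivatives are $S(u)=\{-u\}$ and $T(u)=-(0,u,0,0)+L$.

Every point $(z_0,z_1,z_2,w)$ of $Z^++\bar z$, and hence of $K$, satisfies
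$$w\ge0,\qquad z_1=\sum_nw_n/n,\qquad z_2=\sum_nw_n/n^3 .$$
So $(0,u,0,w)\in K$ forces $w=0$ and $u=0$. Thus conditions (i) and (ii) of Corollary 3.2 hold. However, $-s_n\in G(n^{-2})$, so the points $n^{-2}$ are feasible and $(0,0)$ is not a local Pareto minimal point.
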